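\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cE}{\mathcal{E}}
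\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fr}{\mathfrak{r}}

\title{\textbf{Undamped Subspace Splitting for Constrained Density Functional Theory: Exact KKT Points from Almost Every Initial Point}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained density functional theory (CDFT) leads to optimization problems on the Stiefel manifold with additional nonconvex quadratic constraints. Su, Hu, Liu, and Hu proved that their damped subspace splitting algorithm (DASSP) approaches approximate KKT points, provided that a uniform eigengap persists along the run. They left open the undamped case, which is the one used in their computations. In this paper, we prove that the undamped algorithm with a sufficiently large fixed penalty approaches exact KKT points, and we derive the eigengap instead of assuming it. Suppose that the constraint matrices span a Lie triple system, as any single constraint or commuting family does. Then, for generic constraint values, the result holds from almost every initial point once the dual stepsize is small enough. For arbitrary constraint matrices, it holds from nearly feasible points over a sharp range of stepsizes. An $\eps$-approximate KKT point is found in $O(\eps^{-2})$ iterations, and the density matrices converge when the energy is analytic. The analysis is uniform in the damping parameter $\delta$, and for $\delta>0$ it gives an explicit $O(\delta)$ error. We also show that, in the parameter range analyzed previously, the error need not vanish with $\delta$.
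\end{abstract}

\section{Introduction}\label{sec:intro}

Kohn--Sham density functional theory \cite{KS} computes an electronic ground state by minimizing an energy over orthonormal orbitals. Constrained density functional theory (CDFT) \cite{Dederichs,Kaduk} reaches charge-transfer, charge-localized, and magnetic states by also prescribing some linear functionals of the density. After discretization, one has to solve
\begin{equation}\label{eq:cdft}
\min_X~f(XX^\top),\quad \text{s.t.}\quad X\in\St_p(\R^n),\quad \Tr(X^\top W_jX)=b_j,\quad j=1,\dots,m,
\end{equation}
where $1\le p<n$ and $W_1,\dots,W_m\in\Sym^n$ are linearly independent. A feasible $X$ is a Karush--Kuhn--Tucker (KKT) point if, for some $\bmu\in\R^m$,
\[
(I-XX^\top)F(X,\bmu)X=0,\qquad F(X,\bmu):=\nabla f(XX^\top)+\sum\nolimits_{j}\mu_jW_j .
\]
The following assumption is in force throughout.

\begin{assumption}[Blanket assumption]\label{asp:blanket}\mbox{}
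\begin{enumerate}[label={\rm(A\arabic*)}]
\item The function $f:\Sym^n\to\R$ has an $L$-Lipschitz gradient, where $L>0$.
\item Problem \eqref{eq:cdft} is feasible, and $\{(I-XX^\top)W_jX\}_{j=1}^m$ are linearly independent at every feasible $X$.
\end{enumerate}
\end{assumption}

\begin{remark}
In \cite{SHLH}, linear independence is required only at local minimizers. The stronger version in (A2) holds for all $b=(b_1,\dots,b_m)$ outside a semialgebraic set of dimension less than $m$; see Lemma \ref{lem:generic}.
\end{remark}

The traditional solvers for \eqref{eq:cdft} are quadratic penalty methods \cite{MD}, which leave a constraint violation, and double-loop methods \cite{WV}, which can oscillate. Su, Hu, Liu, and Hu \cite{SHLH} recently proposed DASSP, a single-loop alternating direction method of multipliers (ADMM). Its parameters are a penalty $\beta$, a primal stepsize $\eta$, a dual under-relaxation $\tau$, and a damping $\delta$. Their main result \cite[Theorem 3.1]{SHLH} applies to $\delta>0$. It bounds the KKT residual at an accumulation point by a multiple of $\delta\|\Lambda^\star\|/(\tau\beta)$, where $\Lambda^\star$ is the limiting multiplier.

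Three issues remain. First, the undamped case $\delta=0$ is the default in the experiments of \cite{SHLH}, and its convergence is posed there as an open question. Second, the theorem assumes a uniform eigengap for matrices generated by the algorithm, and $\tau$ must be chosen in terms of this unknown gap. Third, its hypotheses force
\begin{equation}\label{eq:oldrange}
(1-\delta)\tau<\delta^2/(4\eta\beta).
\end{equation}
For fixed $\beta$ and $\eta$, the factor $\delta/\tau$ in the bound therefore diverges as $\delta\to0$. In Section \ref{sec:sharp} we show that the actual constraint violation can stay bounded away from zero in this range.

\medskip
\noindent\textbf{Contributions.} Our main result, Theorem \ref{thm:main}, addresses the three issues without changing the algorithm.
\begin{itemize}
\item We prove convergence from almost every initial point when the constraints satisfy the \emph{Lie triple condition}
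\begin{equation}\label{eq:LT}
[[W_i,W_j],W_l]\in\operatorname{span}\{W_1,\dots,W_m\}\quad\text{for all } i,j,l .
\end{equation}
Let $b$ be generic and fix $\eta\beta\in(0,1)$. For almost every initial point, all sufficiently small $\tau$, and all sufficiently large $\beta$, the undamped iterates are bounded, they have a uniform eigengap, and all their accumulation points are exact KKT points. Condition \eqref{eq:LT} holds for every charge-transfer and charge-localization problem in \cite{SHLH}, and for magnetic moments defined by orthogonal atomic projectors.
\item For arbitrary $W_j$ and any $\tau\in(0,1]$, we obtain the same conclusions from nearly feasible points whenever $\eta\beta<4/(2+\tau)$. This stepsize bound cannot be enlarged. No second-order condition is needed.
\item Both results hold uniformly for $\delta\in[0,1)$, so $\tau$ need not shrink with $\delta$. The best KKT residual in $k$ iterations is $O(\delta+k^{-1/2})$, with an explicit coefficient of $\delta$. For analytic $f$, the iterates have finite length.
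\end{itemize}

\noindent\textbf{Literature review related to ADMM.} Analyses of nonconvex Lagrangian methods often assume bounded multipliers \cite{BST,HT}. Recent work removes this assumption at a fixed penalty and obtains $O(\eps^{-2})$ complexity. Si, Deng, and Huang \cite{SDH} do so on compact manifolds under a compatibility condition. Lin, Yang, Chen, and Ma \cite{LYCM} do so on prox-regular sets under a subtransversality condition. Both papers pair one constraint set with a finite, globally Lipschitz term, whose subgradients bound the multiplier. DASSP splits two constraint sets, so there is no such term. The result of Xie, Yang, and Li \cite{XYL} is local, and it needs a convex constraint set and a second-order condition.

For smooth equality constraints, proximal and linearized augmented Lagrangian methods with undamped multipliers are analyzed in \cite{XW,EN,LDWW} under regularity of the constraint Jacobian. Our result for nearly feasible points is of this kind. It cannot simply be extended to all initial points, because the linear independence in (A2) always fails somewhere on the manifold, for instance where $\Tr(X^\top W_1X)$ is maximal. The constant $(2+\tau)/4$ is known from the convex analysis of He, Ma, and Yuan \cite{HMY}.

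\medskip
\noindent\textbf{Literature review related to feasibility.} To handle distant initial points, we compare DASSP with relaxed alternating projections, whose local linear convergence under transversality is classical \cite{LM}. Global results for nonconvex splitting usually rely on special geometry; see \cite{Benoist} for a sphere and a line, and \cite{ZDLS} for orthogonality constraints. The geometry used here is that of moment maps. By the work of Kirwan and Ness \cite{Kirwan,Ness}, the squared norm of a moment map has no spurious local minima. Real versions of this theory are developed in \cite{HSS,Biliotti}, and an application to gradient flows for frames appears in \cite{NS}. Our Lemma \ref{lem:saddle} is a second-order instance of this known principle, for which we include a direct proof. The passage from strict saddles to almost every initial point follows the strategy of \cite{Lee}.

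\medskip
\noindent\textbf{Organization.} Section \ref{sec:alg} recalls DASSP and rewrites it in scaled variables. Section \ref{sec:conv} contains the convergence analysis. Section \ref{sec:ex} checks \eqref{eq:LT} for CDFT constraints and gives examples on sharpness. Section \ref{sec:concl} lists open questions. Two geometric lemmas are proved in the appendices.

\medskip
\noindent\textbf{Notation.} We write $\Sym^n$ for the real symmetric $n\times n$ matrices, $\St_p(\R^n):=\{X\in\R^{n\times p}:X^\top X=I\}$, and $[A,B]:=AB-BA$. Matrices carry the Frobenius inner product and norm, and linear operators on matrices carry the induced norm. Eigenvalues are listed in decreasing order, and $\gap(A):=\lambda_p(A)-\lambda_{p+1}(A)$. The nearest-point map onto a set $\mathcal C$ is $\Proj_{\mathcal C}$. For a sequence, $\Delta Z_k:=Z_{k+1}-Z_k$. For a pair $z=(N,U)$ of matrices, $|z|^2:=\|N\|^2+\|U\|^2$. Finally, $x_+:=\max\{x,0\}$.

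\section{Algorithmic framework}\label{sec:alg}

DASSP minimizes $f(Y)$ subject to $Y=P$, where $P$ and $Y$ range over
\[
\cG:=\{XX^\top:X\in\St_p(\R^n)\},\qquad \cY:=\{Y\in\Sym^n:\Tr(W_jY)=b_j,~j=1,\dots,m\},
\]
respectively. Let $\cW:=\operatorname{span}\{W_j\}$, let $\cT$ be its orthogonal complement in $\Sym^n$, and let $\Pi:=\Proj_{\cT}$. The input consists of $\beta,\eta>0$, $\tau\in(0,1]$, $\delta\in[0,1)$, $Y_0\in\cY$, and $\Lambda_0\in\Sym^n$. With a constant stepsize, \cite[Algorithm 1]{SHLH} repeats the following three steps.

\medskip
\noindent\textbf{$X$-update.} Let $X_{k+1}$ be an orthonormal basis of any dominant $p$-dimensional invariant subspace of $A_k:=Y_k+(1-\delta)\Lambda_k/\beta$. Equivalently, $P_{k+1}:=X_{k+1}X_{k+1}^\top\in\Proj_{\cG}(A_k)$.

\medskip
\noindent\textbf{$Y$-update.} Set $Y_{k+1}:=Y_k-\eta\,\Pi\big(\nabla f(Y_k)+(1-\delta)\Lambda_k+\beta(Y_k-P_{k+1})\big)$.

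\medskip
\noindent\textbf{$\Lambda$-update.} Set $\Lambda_{k+1}:=(1-\delta)\Lambda_k+\tau\beta R_{k+1}$, where $R_{k+1}:=Y_{k+1}-P_{k+1}$.

\medskip
\noindent\textbf{Scaled form.} We need estimates that remain valid as $\tau$ and $\delta$ tend to zero at arbitrary relative speeds. For this purpose, put
\[
\alpha:=\eta\beta,\qquad t:=(1-\delta)\tau,\qquad s:=\delta+t,\qquad \chi:=1+\sqrt t/s .
\]
Then $0<t\le\tau\le s\le1$ and $\chi\le1+\tau^{-1/2}$. Define $\cS:=\mathrm{Id}-\alpha\Pi$ and
\[
N_k:=A_k-P_{k+1},\qquad U_k:=\frac{s}{\tau\beta}\Lambda_k,\qquad z_k:=(N_k,U_k),\qquad g_k:=\eta\,\Pi\nabla f(Y_k).
\]
We have $A_k=Y_k+\frac tsU_k$ and $R_{k+1}=\Delta Y_k+N_k-\frac tsU_k$. Hence the updates give
\begin{align}
\Delta Y_k&=-\alpha\Pi N_k-g_k,\label{eq:Y}\\
\Delta U_k&=s(N_k+\Delta Y_k-U_k)=s(\cS N_k-g_k-U_k),\label{eq:U}\\
N_k+\Delta A_k&=\cS N_k-g_k+\tfrac ts\Delta U_k=(1+t)(\cS N_k-g_k)-tU_k.\label{eq:A}
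\end{align}

\noindent\textbf{Feasibility iteration.} Let $d(A):=\frac12\dist(A,\cG)^2=\frac12\|A\|^2-\sum_{i\le p}\lambda_i(A)+\frac p2$. On the open set where $\gap(A)>0$, the map $\Proj_\cG$ is single-valued, both $\Proj_\cG$ and $d$ are real analytic, and $\nabla d(A)=A-\Proj_\cG(A)$. For any $A,A'$ and any $P\in\Proj_\cG(A)$, the bound $d(A')\le\frac12\|A'-P\|^2$ reads
\begin{equation}\label{eq:semiconcave}
d(A')\le d(A)+\langle A-P,A'-A\rangle+\tfrac12\|A'-A\|^2 .
\end{equation}
If we formally set $\tau=1/\beta=0$ and $\Lambda_0=0$ while keeping $\alpha$ fixed, DASSP becomes the iteration of
\[
T(Y):=Y-\alpha\Pi\nabla d(Y),\qquad Y\in\Omega:=\{Y\in\cY:\gap(Y)>0\}.
\]
This is a relaxed alternating projection method. We denote the set of points from which it succeeds by
\[
\cU_\alpha:=\{Y\in\cY:~T^k(Y)\in\Omega\text{ for all }k\ge0,\text{ and }d(T^k(Y))\to0\}.
\]
This set does not depend on $f$.

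\section{Convergence analysis}\label{sec:conv}

The analysis has three stages. We first show that DASSP converges once $|z_k|$ falls below a radius that is independent of $\tau$ and $\delta$. We then show that this happens from the points of $\cU_\alpha$. Finally, we prove that $\cU_\alpha$ has full measure under \eqref{eq:LT}.

\begin{definition}
The KKT residual of $X\in\St_p(\R^n)$ is
\[
\res(X):=\max\Big\{\min_{\bmu\in\R^m}\|(I-XX^\top)F(X,\bmu)X\|,~\max_j|\Tr(X^\top W_jX)-b_j|\Big\}.
\]
\end{definition}

Thus $\res(X)\le\eps$ exactly when $X$ is an $\eps$-approximate KKT point in the sense of \cite[Definition 3.1]{SHLH}.

The normal space of $\cG$ at $P$ consists of the symmetric matrices that commute with $P$. The orthogonal projector onto it is
\[
\cQ_PZ:=PZP+(I-P)Z(I-P)=\tfrac12\big(Z+(2P-I)Z(2P-I)\big),
\]
and the last expression shows that $\|\cQ_P-\cQ_{P'}\|\le2\|P-P'\|$. The independence in (A2) says that no nonzero element of $\cW$ commutes with a point of $\cG\cap\cY$. By compactness, there are $\sigma\in(0,1]$ and $r_0\in(0,1/4]$ such that
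\begin{equation}\label{eq:licq}
\|\Pi\cQ_PZ\|\ge\sigma\|\cQ_PZ\|\quad\text{for all } Z\in\Sym^n\text{ and }P\in\cG_0:=\{P\in\cG:\dist(P,\cY)\le r_0\}.
\end{equation}
We also set
\[
G:=\max\{\|\nabla f(Y)\|:\dist(Y,\cG)\le1\},\qquad \bar L:=\max\{L,\|W_1\|,\dots,\|W_m\|\},\qquad \omega:=\frac{L+G}{\beta}.
\]

\begin{assumption}\label{asp:step}
For a given $\kappa\in(0,1)$, the stepsizes satisfy $\alpha\ge\kappa$ and $\alpha(2+\tau)\le4-\kappa$.
\end{assumption}

Under this assumption, $\alpha\le2-\kappa/2$. With $a:=\kappa\sigma^2/2$, it follows from \eqref{eq:licq} that
\begin{equation}\label{eq:contract}
\|\cS\|\le1,\qquad \|\cQ_P\cS\cQ_P\|\le1-a\quad\text{for }P\in\cG_0 .
\end{equation}
Below, $C,c,\nu,r_1,r_2$ denote positive constants that depend only on $\kappa$, $\sigma$, and $r_0$. The value of $C$ may change from line to line. In the proofs, $O(x)$ denotes a matrix of norm at most $Cx$.

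\medskip
\noindent\textbf{Behavior near the feasible set.} We begin by linearizing the $X$-update.

\begin{lemma}\label{lem:proj}
Let $P\in\Proj_\cG(A)$, $P'\in\Proj_\cG(A')$, $N:=A-P$, and $N':=A'-P'$. Then $\cQ_PN=N$ and $\gap(A)\ge1-2\|N\|$. If $\|N\|+\|A'-A\|\le r\le1/8$, then
\[
\|P'-P\|\le2\|A'-A\|,\qquad \|N'-N-\cQ_P(A'-A)\|\le8r\|A'-A\| .
\]
\end{lemma}

\begin{proof}
The first two claims follow from $[A,P]=0$ and Weyl's inequality. Put $H:=P'-P$. Since $\dist(\cdot,\cG)$ is $1$-Lipschitz, we have $\|N'\|\le r$, and hence $\|H\|\le2r$. The identity $H=PH+HP+H^2$ gives $PHP=-PH^2P$ and $(I-P)H(I-P)=(I-P)H^2(I-P)$. Thus $\|\cQ_PH\|\le\|H\|^2$. Therefore
\[
E:=N'-N-\cQ_P(A'-A)=(\cQ_{P'}-\cQ_P)N'-\cQ_PH
\]
satisfies $\|E\|\le4r\|H\|$. Both bounds now follow from $H=(\mathrm{Id}-\cQ_P)(A'-A)-E$.
\end{proof}

By Lemma \ref{lem:proj}, \eqref{eq:U}, and \eqref{eq:A}, the linear part of the recursion for $z_k$ is
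\[
J_P(N,U):=\Big(\cQ_P\big((1+t)\cS\cQ_PN-tU\big),~(1-s)U+s\cS\cQ_PN\Big).
\]
Its spectral radius approaches one as $s\to0$. The next lemma nevertheless provides a uniform decrease, by giving the slow variable $U$ the weight $1/s$.

\begin{lemma}\label{lem:form}
Suppose that Assumption \ref{asp:step} holds. There are $\nu>0$ and quadratic forms $q_P$, $P\in\cG$, such that for all $z=(N,U)$,
\begin{equation}\label{eq:qbounds}
\|U\|^2\le Cs\,q_P(z),\qquad s\,q_P(z)\le C|z|^2 .
\end{equation}
Moreover, if $P\in\cG_0$, $P'\in\cG$, and $\|P'-P\|\le\nu$, then for all $E_1,E_2\in\Sym^n$,
\begin{equation}\label{eq:qdecrease}
q_{P'}\big(J_Pz+(E_1,sE_2)\big)\le q_P(z)-|z|^2+C(\|E_1\|^2+\|E_2\|^2).
\end{equation}
\end{lemma}

\begin{proof}
Write $z^+=(N^+,U^+):=J_Pz+(E_1,sE_2)$ and $e:=(E_1,E_2)$.

\emph{Case $s\le a/5$.} By \eqref{eq:contract} and $t\le s$,
\[
\|N^+\|\le(1-a)\|N\|+s(\|N\|+\|U\|)+\|E_1\|,\qquad \|U^+\|\le(1-s)\|U\|+s(\|N\|+\|E_2\|).
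\]
Convexity of the square gives
\[
\|N^+\|^2\le(1-a)\|N\|^2+\frac{4s^2|z|^2+2\|E_1\|^2}{a},\qquad \|U^+\|^2\le(1-s)\|U\|^2+2s\|N\|^2+2s\|E_2\|^2 .
\]
Take $q_P(z):=\frac6a\|N\|^2+\frac2s\|U\|^2$ for every $P$. Then \eqref{eq:qbounds} holds. Also $q_{P'}(z^+)-q_P(z)\le-(2-24s^2/a^2)|z|^2+C|e|^2$, which implies \eqref{eq:qdecrease}.

\emph{Case $s>a/5$.} Let $P\in\cG_0$, and diagonalize $\cQ_P\cS\cQ_P$ on the range of $\cQ_P$. Its eigenvalues $\lambda$ lie in $[1-\alpha,1-\alpha\sigma^2]$. Under $J_P$, the pair $(\cQ_PN,\cQ_PU)$ evolves by the blocks
\[
\begin{pmatrix}(1+t)\lambda&-t\\ s\lambda&1-s\end{pmatrix}.
\]
The characteristic polynomial $\pi$ of such a block satisfies
\begin{gather*}
|\pi(0)|=(1-\delta)|\lambda|\le1-a,\qquad \pi(1)=s(1-\lambda)\ge a^2/5,\\
\pi(-1)=2-s+\lambda(2+2t-s)\ge(2-\delta)(2-\alpha)-\alpha t\ge(1-\tfrac\delta2)\big(4-\alpha(2+\tau)\big)\ge\kappa/2 .
\end{gather*}
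A real monic quadratic with $|\pi(0)|<1$ and $\pi(\pm1)>0$ has both roots in the open unit disk. So the blocks lie in a compact set of matrices with spectral radius below one, and this set depends only on $\kappa$ and $\sigma$. Their powers therefore decay at a uniform geometric rate.

The component $N-\cQ_PN$ is annihilated by $J_P$. The component $U-\cQ_PU$ is multiplied by $1-s\le1-a/5$ and receives an input of norm at most $\|\cQ_PN\|$. Consequently, $\|J_P^\ell\|^2\le1/2$ for some $\ell$ depending only on $\kappa$ and $\sigma$.

For every $P\in\cG$, set $q_P(z):=4\sum_{j=0}^{\ell-1}|J_P^jz|^2$. Then $4|z|^2\le q_P(z)\le C|z|^2$, which gives \eqref{eq:qbounds}. Moreover, $|q_P(z)-q_{P'}(z)|\le C\|P-P'\||z|^2$, and $q_P(J_Pz)\le q_P(z)-2|z|^2$ for $P\in\cG_0$. For $\nu\le1$, it follows that
\[
q_{P'}(z^+)\le q_P(z)-(2-C\nu)|z|^2+C|z||e|+C|e|^2 .
\]
Young's inequality and a small choice of $\nu$ give \eqref{eq:qdecrease}.
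\end{proof}

We use these forms twice. Applied to the iterates, they yield a trapping region, and with it the eigengap and the bound on the multipliers.

\begin{lemma}\label{lem:trap}
Suppose that Assumption \ref{asp:step} holds. There are $r_1,c\in(0,1)$ with the following property. If $|z_K|+\omega\le r_1$ for some $K\ge0$, then for all $k\ge K$,
\begin{equation}\label{eq:small}
\|Y_k-P_{k+1}\|\le r_0,\qquad \|N_k\|+\|\Delta A_k\|\le5|z_k|+4\omega\le\min\{1/8,\nu/2\},
\end{equation}
and $|z_k|^2\le C\phi_k$, where $\phi_k:=(1-cs)^{k-K}|z_K|^2+\omega^2$.
\end{lemma}

\begin{proof}
Let $r>0$ satisfy $2r\le r_0$ and $9r\le\min\{1/8,\nu/2\}$. We will decrease $r$ twice, and the constants $C,c$ in this proof do not depend on it. Suppose that $\omega\le r$ and $|z_j|\le r$ for $K\le j\le k$.

For these $j$, we have $\|Y_j-P_{j+1}\|\le\|N_j\|+\|U_j\|\le r_0$. Hence $P_{j+1}\in\cG_0$ and $\|g_j\|\le2\omega$. Equations \eqref{eq:Y} and \eqref{eq:U} give $\|\Delta A_j\|\le4|z_j|+4\omega$, so \eqref{eq:small} holds at index $j$. By Lemma \ref{lem:proj}, $\|P_{j+2}-P_{j+1}\|\le\nu$ and
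\begin{equation}\label{eq:Nstep}
N_{j+1}=\cQ_{P_{j+1}}(N_j+\Delta A_j)+O\big(r(|z_j|+\omega)\big).
\end{equation}
Together with \eqref{eq:U} and \eqref{eq:A}, this gives $z_{j+1}=J_{P_{j+1}}z_j+(E_1,sE_2)$ with $E_1,E_2=O(r|z_j|+\omega)$. Put $q_j:=q_{P_{j+1}}(z_j)$. For small $r$, Lemma \ref{lem:form} yields
\[
q_{j+1}\le q_j-\tfrac12|z_j|^2+C\omega^2\le(1-cs)q_j+C\omega^2,
\]
where we may take $c\le a/4$. Iterating and using \eqref{eq:qbounds}, we obtain $\|U_j\|^2\le Cs\,q_j\le C\phi_j$ for $K\le j\le k+1$.

To bound $N_j$, insert the first expression in \eqref{eq:A} into \eqref{eq:Nstep}. For small $r$, \eqref{eq:contract} gives
\[
\|N_{j+1}\|\le(1-a+Cr)\|N_j\|+C(\|U_j\|+\|U_{j+1}\|+\omega)\le(1-a/2)\|N_j\|+C\sqrt{\phi_j}.
\]
Since $\sqrt{\phi_{j+1}}\ge(1-a/4)\sqrt{\phi_j}$, it follows that $\|N_j\|\le\max\{1,4C/a\}\sqrt{\phi_j}$ for $K\le j\le k+1$.

We have shown that $|z_{k+1}|^2\le C\phi_{k+1}\le Cr_1^2$. If $r_1\le r$ is chosen with $Cr_1^2\le r^2$, the lemma follows by induction on $k$.
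\end{proof}

Applied to the increments, the same forms control the ascent caused by the dual update. In \cite{SHLH}, this control comes from the damping. Define
\[
\cE(Y,U):=\frac{f(Y)}\beta+d\Big(Y+\frac tsU\Big)-\frac t{2s}\|U\|^2,\qquad \Psi_k:=\cE(Y_k,U_k)+3\chi^2q_{P_{k+1}}(\Delta z_k).
\]
The function $\beta\cE$ is the auxiliary quantity of \cite[Eq.~(3.3)]{SHLH}, minimized over $X$.

\begin{lemma}\label{lem:descent}
There is $r_2>0$ with the following property. In the situation of Lemma \ref{lem:trap}, suppose also that $\chi\omega\le r_2$. Let $k_0:=K+\lceil2\log(1/\omega)/(cs)\rceil$. Then
\[
\Psi_{k+1}-\Psi_k\le-\frac\kappa{16}\|\Delta Y_k\|^2-|\Delta z_k|^2\qquad\text{for all }k\ge k_0 .
\]
\end{lemma}

\begin{proof}
Let $k\ge k_0$ and $e_k:=\|\Delta Y_k\|+|\Delta z_k|$. By (A1), \eqref{eq:semiconcave}, and $t/s\le1$,
\begin{align}
\cE(Y_{k+1},U_{k+1})-\cE(Y_k,U_k)
&\le\Big\langle\frac{\nabla f(Y_k)}\beta+N_k,\Delta Y_k\Big\rangle+\frac{1+\omega}2\|\Delta Y_k\|^2+\frac ts\langle N_k+\Delta Y_k-U_k,\Delta U_k\rangle\nonumber\\
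&=-\Big(\frac1\alpha-\frac{1+\omega}2\Big)\|\Delta Y_k\|^2+\frac t{s^2}\|\Delta U_k\|^2\nonumber\\
&\le-\Big(\frac\kappa8-\frac\omega2\Big)\|\Delta Y_k\|^2+\chi^2|\Delta z_k|^2,\label{eq:energy}
\end{align}
where the equality uses \eqref{eq:Y} and \eqref{eq:U}.

Next, subtracting consecutive instances of \eqref{eq:U} and \eqref{eq:A} gives
\begin{align}
\Delta U_{k+1}&=(1-s)\Delta U_k+s(\cS\Delta N_k-\Delta g_k),\label{eq:dU}\\
\Delta A_{k+1}&=\Delta A_k-\Delta N_k+(1+t)(\cS\Delta N_k-\Delta g_k)-t\Delta U_k.\label{eq:dA}
\end{align}
Here $\|\Delta g_k\|\le2\omega e_k$ and $\|\Delta A_k\|\le e_k$, so $\|\Delta A_{k+1}\|\le Ce_k$. The choice of $k_0$ ensures $|z_j|\le C\omega$ for all $j\ge k_0$. By \eqref{eq:small}, Lemma \ref{lem:proj} therefore applies at steps $k$ and $k+1$ with $r\le C\omega$. Write $\cQ:=\cQ_{P_{k+1}}$. Since $\|\cQ_{P_{k+2}}-\cQ\|\le C\omega$, we obtain
\[
\Delta N_k=\cQ\Delta A_k+O(\omega e_k),\qquad \Delta N_{k+1}=\cQ\Delta A_{k+1}+O(\omega e_k).
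\]
In particular, both $\cQ(\Delta A_k-\Delta N_k)$ and $\Delta N_k-\cQ\Delta N_k$ are $O(\omega e_k)$. Applying $\cQ$ to \eqref{eq:dA} and using \eqref{eq:dU}, we find
\[
\Delta z_{k+1}=J_{P_{k+1}}\Delta z_k+(E_1,sE_2),\qquad E_1,E_2=O(\omega e_k).
\]
Lemma \ref{lem:form} now gives $q_{P_{k+2}}(\Delta z_{k+1})\le q_{P_{k+1}}(\Delta z_k)-|\Delta z_k|^2+C\omega^2e_k^2$. Multiply this by $3\chi^2$ and add \eqref{eq:energy}:
\[
\Psi_{k+1}-\Psi_k\le-\Big(\frac\kappa8-\frac\omega2\Big)\|\Delta Y_k\|^2-2\chi^2|\Delta z_k|^2+C\chi^2\omega^2e_k^2 .
\]
Since $\chi\ge1$, the claim holds for small $r_2$.
\end{proof}

To obtain convergence of whole sequences, we use a standard argument \cite{AMA,ABS}.

\begin{lemma}\label{lem:loj}
Let $\{x_k\}$ be a sequence in a Euclidean space with $\Delta x_k\to0$. Let $\varphi$ be a function that is real analytic near an accumulation point $x^\star$. Suppose that there are numbers $\psi_k$ and $M>0$ such that, for all large $k$,
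\[
\|\Delta x_k\|^2\le M(\psi_k-\psi_{k+1}),\qquad |\psi_k-\varphi(x_k)|\le M\|\Delta x_k\|^2,\qquad \|\nabla\varphi(x_k)\|\le M\|\Delta x_k\|.
\]
Then $\sum_k\|\Delta x_k\|<\infty$.
\end{lemma}

\begin{proof}
Normalize $\varphi(x^\star)=0$, so that $\psi_k$ eventually decreases to $0$. By the \L ojasiewicz inequality, $|\varphi|^\theta\le M_1\|\nabla\varphi\|$ on a ball around $x^\star$, for some $\theta\in[1/2,1)$. For large $k$ with $x_k$ in this ball, we get $\psi_k^\theta\le M_2\|\Delta x_k\|$. Concavity then gives $\|\Delta x_k\|\le M_3(\psi_k^{1-\theta}-\psi_{k+1}^{1-\theta})$. Sum this from an index at which $\|x_k-x^\star\|+M_3\psi_k^{1-\theta}$ is less than the radius of the ball. The sum shows that the sequence stays in the ball and has finite length.
\end{proof}

\noindent\textbf{Reaching the trapping region.} We now turn to initial points far from $\cG$.

\begin{lemma}\label{lem:entry}
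Let $\alpha\in(0,2)$. The set $\cU_\alpha$ is open in $\cY$ and contains $\cG\cap\cY$. For every compact $\cK\subset\cU_\alpha$ and every $r>0$, there are $K\ge0$ and $\eps_0>0$ with the following property. If
\[
Y_0\in\cK,\qquad \delta\in[0,1),\qquad \max\{\tau,1/\beta,\|U_0\|\}\le\eps_0,
\]
then $|z_K|\le r$ and $\gap(A_k)\ge\eps_0$ for $0\le k\le K$.
\end{lemma}

\begin{proof}
For $Y\in\Omega$, inequality \eqref{eq:semiconcave} gives
\begin{equation}\label{eq:Tdescent}
d(T(Y))\le d(Y)-\Big(\frac1\alpha-\frac12\Big)\|T(Y)-Y\|^2 .
\end{equation}
The set $\mathcal N:=\{Y\in\cY:\dist(Y,\cG)<r_0\}$ lies in $\Omega$. On it, \eqref{eq:licq} and \eqref{eq:Tdescent} give $d(T(Y))\le(1-\alpha(2-\alpha)\sigma^2)d(Y)$. Thus $\cU_\alpha$ is the increasing union of the open sets $T^{-k}(\mathcal N)$, and $\cK$ lies in one of them. Hence there are $M>0$ and $\theta\in(0,1)$ with $\dist(T^k(Y),\cG)\le M\theta^k$ for all $Y\in\cK$ and all $k$. Since $\sum_{j<K}\theta^j/(K-j)\to0$, we can choose $K$ such that
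\[
M\theta^K+M\sum_{j<K}\frac{\theta^j}{K-j}\le\frac r2 .
\]

In the variables $Y_k$ and $D_k:=\frac tsU_k$, one step of DASSP reads
\[
Y^+=Y-\alpha\Pi\big(\nabla d(Y+D)+\beta^{-1}\nabla f(Y)\big),\qquad D^+=(1-\delta)\big(D+\tau(Y^+-\Proj_\cG(Y+D))\big),
\]
provided that $\gap(Y+D)>0$. This map is continuous in $(Y,D,\tau,\beta^{-1},\delta)$. At $D=0$ and $\tau=\beta^{-1}=0$, its value is $(T(Y),0)$. Moreover, $\|D_0\|\le\|U_0\|$ and $\cK\times[0,1]$ is compact. So, as $\eps_0\to0$, we have $A_k\to T^k(Y_0)$ and $g_k\to0$ for $k\le K$, uniformly in $Y_0$ and $\delta$. This proves the claim on the gaps, and it shows that $\|N_k\|\le M\theta^k+o(1)$.

Finally, $s(1-s)^{i-1}\le1/i$ for all $s\in(0,1]$ and $i\ge1$. Solving the recursion \eqref{eq:U} therefore gives
\[
\|U_K\|\le\|U_0\|+\sum_{j<K}\frac{\|N_j\|+\|g_j\|}{K-j}.
\]
Hence $|z_K|\le\|N_K\|+\|U_K\|\le r/2+o(1)$.
\end{proof}

\noindent\textbf{Size of the set $\cU_\alpha$.} Let $B$ be the unique point of $\cY\cap\cW$. For $P\in\cG$, define the constraint violation and its energy by
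\[
V(P):=P-\Proj_\cY(P)=\Proj_\cW(P)-B,\qquad h(P):=\tfrac12\|V(P)\|^2 .
\]
The critical points of $h$ on $\cG$ are the points with $[V(P),P]=0$.

\begin{definition}\label{def:regular}
The vector $b$ is \emph{regular} if no $P\in\cG$ satisfies either of the following:
\begin{enumerate}[label={\rm(R\arabic*)}]
\item $V(P)=0$, and $P$ commutes with a nonzero element of $\cW$;
\item $[V(P),P]=0$, and two eigenvalues of $V(P)$ differ by exactly $1$.
\end{enumerate}
\end{definition}

Excluding (R1) is the independence condition in (A2). Excluding (R2) will prevent the eigengap from closing at a limit point of $T$. The next two lemmas are proved in Appendices \ref{app:generic} and \ref{app:saddle}.

\begin{lemma}\label{lem:generic}
For any linearly independent $W_1,\dots,W_m$, the vectors $b\in\R^m$ that are not regular form a semialgebraic set of dimension less than $m$. In particular, this set is finite when $m=1$.
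\end{lemma}

\begin{lemma}\label{lem:saddle}
Suppose that \eqref{eq:LT} holds and $\cG\cap\cY\ne\emptyset$. Let $P$ be a critical point of $h$ with $h(P)>0$. Then there is a smooth curve $P(\theta)$ in $\cG$ with $P(0)=P$ and $\frac{\mathrm d^2}{\mathrm d\theta^2}h(P(\theta))\big|_{\theta=0}<0$.
\end{lemma}

\begin{lemma}\label{lem:full}
Suppose that \eqref{eq:LT} holds and $b$ is regular. Then $\cY\setminus\cU_\alpha$ has Lebesgue measure zero in $\cY$ for every $\alpha\in(0,1)$, and for all but finitely many $\alpha\in[1,2)$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\Omega$ has full measure.} Take $\bar P\in\cG\cap\cY$. By \eqref{eq:licq} and duality, $\cQ_{\bar P}$ maps $\cT$ onto the range of $\cQ_{\bar P}$. Choose $Z\in\cT$ such that $\cQ_{\bar P}Z$ has $n$ distinct eigenvalues. By first-order perturbation theory, $\bar P+\theta Z\in\cY$ has $n$ distinct eigenvalues for small $\theta\ne0$. The discriminant of the characteristic polynomial is thus a nonzero polynomial on $\cY$. It vanishes on $\cY\setminus\Omega$, so this set is null.

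\emph{Step 2: preimages of null sets are null.} Let $H(Y)$ be the Hessian of $d|_\cY$ at $Y\in\Omega$, so that $T'(Y)=\mathrm{Id}-\alpha H(Y)$. The sum of the $p$ largest eigenvalues is convex, so $H(Y)\preceq\mathrm{Id}$. The open semialgebraic set $\Omega$ has finitely many connected components. Pick one point in each, and exclude those $\alpha$ for which $T'$ is singular at one of these points. This excludes finitely many values, none of them in $(0,1)$.

For the remaining $\alpha$, the analytic function $\det T'$ vanishes only on a null set. Elsewhere $T$ is a local diffeomorphism. Hence preimages of null sets under $T$ are null. By Step 1, the orbit of almost every $Y\in\cY$ stays in $\Omega$.

\emph{Step 3: such orbits converge.} By \eqref{eq:Tdescent}, such an orbit is bounded and its steps tend to zero. Let $(Y^\star,P^\star)$ be an accumulation point of $(T^k(Y),\Proj_\cG(T^k(Y)))$. Then $P^\star\in\Proj_\cG(Y^\star)$ and $\Pi(Y^\star-P^\star)=0$. Therefore $V(P^\star)=P^\star-Y^\star$, and this matrix commutes with $P^\star$.

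Suppose that $\gap(Y^\star)=0$. Then $Y^\star$ has an eigenvalue $\lambda$ with one eigenvector in the range of $P^\star$ and another in its kernel. So $1-\lambda$ and $-\lambda$ are eigenvalues of $V(P^\star)$, which is (R2). Hence $Y^\star\in\Omega$. Lemma \ref{lem:loj}, with $\varphi=d|_\cY$ and $\psi_k=d(T^k(Y))$, now shows that $T^k(Y)\to Y^\star$.

\emph{Step 4: infeasible limits are unstable.} If $d(Y^\star)=0$, then $Y\in\cU_\alpha$. Otherwise, take the curve $P(\theta)$ through $P^\star$ given by Lemma \ref{lem:saddle}. We have $d(\Proj_\cY P(\theta))\le h(P(\theta))$, with equality at $\theta=0$. Since $Y^\star$ is critical for $d|_\cY$, the Hessian $H(Y^\star)$ has a negative eigenvalue.

The self-adjoint operator $T'(Y^\star)$ thus has eigenvalues of modulus greater than one. Let $\cT_u\ne\{0\}$ be the sum of their eigenspaces, and let $1+4\eps$ be their smallest modulus. Choose an open ball $\mathcal O\subset\Omega$ around $Y^\star$ on which $\|T'-T'(Y^\star)\|\le\eps$. Write the difference of two points of $\mathcal O$ as $u+v$, with $u\in\cT_u$ and $v\perp\cT_u$. If $\|v\|\le\|u\|$, the difference $u^++v^+$ of their images satisfies
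\[
\|v^+\|\le(1+2\eps)\|u\|\le\|u^+\| .
\]
By iteration, two distinct points whose orbits remain in $\mathcal O$ must satisfy $\|u\|<\|v\|$. The set of points whose orbits remain in $\mathcal O$ is therefore a Lipschitz graph over a subset of a proper subspace, and so it is null.

Countably many such balls cover all infeasible limits. An orbit converging to an infeasible limit eventually remains in one of these balls. By Step 2, the initial points of all such orbits form a null set.
\end{proof}

We can now state the main result. It uses the penalty condition
\begin{equation}\label{eq:penalty}
\beta\ge\bar\beta\Big(\chi+\frac s\tau\|\Lambda_0\|\Big)
\end{equation}
and the damping error
\[
\varrho:=\frac{G}{\sigma\beta}\cdot\frac{\delta}{\delta+(1-\delta)\tau}\le\frac{G\delta}{\sigma\beta\tau}.
\]
For $\Lambda_0=0$, the choice $\beta\ge\bar\beta(1+\tau^{-1/2})$ satisfies \eqref{eq:penalty} for all $\delta$ at once.

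\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{asp:blanket} holds. Run DASSP with $\eta=\alpha/\beta$ and any $\delta\in[0,1)$.
\begin{enumerate}[label={\rm(\Roman*)}]
\item If \eqref{eq:LT} holds and $b$ is regular, then $\cU_\alpha$ is open and has full measure in $\cY$ for every $\alpha\in(0,1)$, and for all but finitely many $\alpha\in[1,2)$.
\item For every $\alpha\in(0,2)$ and every compact $\cK\subset\cU_\alpha$, there are $\bar\tau,\bar\beta>0$, independent of $\delta$, such that {\rm(a)--(c)} below hold whenever $Y_0\in\cK$, $\tau\le\bar\tau$, and \eqref{eq:penalty} is satisfied.
\item For every $\kappa\in(0,1)$, there are $\bar r,\bar\beta>0$, independent of $\alpha$, $\tau$, and $\delta$, such that {\rm(a)--(c)} hold whenever $\dist(Y_0,\cG)\le\bar r$ and both Assumption \ref{asp:step} and \eqref{eq:penalty} are satisfied.
\end{enumerate}
The conclusions are as follows.
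\begin{enumerate}[label={\rm(\alph*)}]
\item The sequence $\{(X_k,Y_k,\Lambda_k)\}$ is bounded, and $\inf_{k\ge0}\gap(A_k)>0$.
\item We have $\limsup_k\|R_k\|\le\varrho$, and every accumulation point $X^\star$ of $\{X_k\}$ satisfies $\res(X^\star)\le\bar L\varrho$. In particular, $X^\star$ is an exact KKT point when $\delta=0$. Moreover,
\[
\sum_{k\ge1}\big(\res(X_k)-\bar L\varrho\big)_+^2\le C^\star,\qquad\text{and hence}\qquad \min_{1\le j\le k}\res(X_j)\le\bar L\varrho+\sqrt{C^\star/k}.
\]
The constant $C^\star$ depends on the problem, on $\beta$ and $\tau$, and on $(\alpha,\cK)$ or $\kappa$, but not on $\delta$.
\item If $f$ is real analytic near an accumulation point of $\{Y_k\}$, then $\{(X_kX_k^\top,Y_k,\Lambda_k)\}$ has finite length and converges.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (I) is contained in Lemmas \ref{lem:entry} and \ref{lem:full}. For the other parts, note that \eqref{eq:penalty} implies
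\[
\omega\le\chi\omega\le(L+G)/\bar\beta,\qquad \max\{1/\beta,\|U_0\|\}\le1/\bar\beta .
\]
In case (II), put $\kappa:=\min\{\alpha,2-\alpha,1/2\}$. Assumption \ref{asp:step} then holds for $\tau\le\kappa/2$. Apply Lemma \ref{lem:entry} with $r=r_1/2$, and set $\bar\tau:=\min\{\kappa/2,\eps_0\}$. This step uses that $r_1$ does not depend on $\tau$. In case (III), take $K=0$ and $\bar r:=r_1/2$, and use $|z_0|\le\dist(Y_0,\cG)+2\|U_0\|$. In both cases, a large $\bar\beta$ gives $|z_K|+\omega\le r_1$ and $\chi\omega\le r_2$. So Lemmas \ref{lem:trap} and \ref{lem:descent} apply.

(a) Boundedness follows from \eqref{eq:small} and $\|\Lambda_k\|\le\beta\|U_k\|$. For $k\ge K$, we have $\gap(A_k)\ge1-2\|N_k\|\ge3/4$. Lemma \ref{lem:entry} covers $k<K$.

(b) Let $C'$ denote constants with the dependence allowed for $C^\star$. Since $s\ge\tau$ and $\chi\le1+\tau^{-1/2}$, we have $k_0\le C'$. For the same reason, \eqref{eq:qbounds} and \eqref{eq:small} give $|\Psi_k|\le C'$ for $k\ge k_0$. With $e_k:=\|\Delta Y_k\|+|\Delta z_k|$, Lemma \ref{lem:descent} therefore gives $\sum_{k\ge k_0}e_k^2\le C'$.

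Let $k\ge k_0$. By \eqref{eq:licq} and \eqref{eq:Y}, $\sigma\|N_k\|\le\|\Pi N_k\|\le G/\beta+\|\Delta Y_k\|/\alpha$. By \eqref{eq:U},
\[
Y_k-P_{k+1}=N_k-\frac tsU_k=\frac\delta sN_k+\frac ts\Big(\frac{\Delta U_k}s-\Delta Y_k\Big).
\]
Hence $\|Y_k-P_{k+1}\|\le\varrho+C'e_k$, which proves the claim on $R_k$.

By \eqref{eq:Y} and (a), there is a bounded sequence $\bmu_k\in\R^m$ with
\[
\nabla f(Y_k)+\sum\nolimits_j\mu_{k,j}W_j=-\beta N_k-\Delta Y_k/\eta .
\]
Since $(I-P_{k+1})N_kX_{k+1}=0$ and $Y_k\in\cY$, we obtain
\begin{align*}
\|(I-P_{k+1})F(X_{k+1},\bmu_k)X_{k+1}\|&\le L\|Y_k-P_{k+1}\|+\|\Delta Y_k\|/\eta,\\
|\Tr(W_jP_{k+1})-b_j|&\le\|W_j\|\,\|Y_k-P_{k+1}\|.
\end{align*}
Thus $\res(X_{k+1})\le\bar L\varrho+C'e_k$. As $\res$ is bounded on $\St_p(\R^n)$ and $k_0\le C'$, the bound on the sum follows. Passing to the limit along a subsequence on which $\bmu_k$ also converges gives $\res(X^\star)\le\bar L\varrho$.

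(c) Let $x_k:=(Y_k,U_k)\in\cY\times\Sym^n$. By the hypothesis and (a), $\cE$ is analytic near an accumulation point of $\{x_k\}$. By \eqref{eq:Y} and \eqref{eq:U}, its gradient on $\cY\times\Sym^n$ satisfies
\[
\nabla\cE(x_k)=\Big(-\frac{\Delta Y_k}\alpha,~\frac ts\Big(\frac{\Delta U_k}s-\Delta Y_k\Big)\Big).
\]
For $k\ge K$, Lemma \ref{lem:proj} gives $\|\Delta P_{k+1}\|+|\Delta z_k|\le C|\Delta x_k|$. By \eqref{eq:qbounds} and Lemma \ref{lem:descent}, the hypotheses of Lemma \ref{lem:loj} hold with $\varphi=\cE$ and $\psi_k=\Psi_k$. Hence $\{x_k\}$ has finite length, and so does $\{P_k\}$.
\end{proof}

Taking $\cK=\{Y_0\}$ in (I) and (II) gives convergence from almost every initial point. The thresholds then depend on that point. A finite preprocessing phase, which never evaluates $f$, removes this dependence and also the need for a small $\tau$.

\begin{corollary}\label{cor:pre}
Suppose that \eqref{eq:LT} holds and $b$ is regular, and let $\alpha\in(0,1)$. There are $\bar r,\bar\beta>0$ such that, for almost every $Y\in\cY$, some iterate $Y_0:=T^k(Y)$ satisfies $\dist(Y_0,\cG)\le\bar r$. DASSP started from this $Y_0$, with $\Lambda_0=0$ and $\eta=\alpha/\beta$, satisfies {\rm(a)--(c)} for all $\tau\in(0,1]$, $\delta\in[0,1)$, and $\beta\ge\bar\beta(1+\tau^{-1/2})$.
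\end{corollary}

\begin{proof}
Assumption \ref{asp:step} holds with $\kappa=\alpha$ for all $\tau\le1$. Combine parts (I) and (III).
\end{proof}

\begin{remark}\label{rem:compare}
In the range \eqref{eq:oldrange}, we have $\chi\le1+1/(2\sqrt\alpha)$. For $\Lambda_0=0$, Theorem \ref{thm:main} thus proves the eigengap hypothesis of \cite{SHLH} with a penalty independent of $\tau$ and $\delta$. Our error bound involves neither the unknown multiplier $\Lambda^\star$ nor the factor $\sqrt{p(n-p)}$ of \cite[Theorem 3.1]{SHLH}. On the other hand, that theorem requires only $\beta>2(L+1)$ once the eigengap is granted, so it applies to some runs that ours does not cover.
\end{remark}

\section{Examples}\label{sec:ex}

In this section, $S_x:=\begin{psmallmatrix}0&1\\1&0\end{psmallmatrix}$ and $S_z:=\begin{psmallmatrix}1&0\\0&-1\end{psmallmatrix}$ denote the real Pauli matrices.

\subsection{Constraints satisfying the Lie triple condition}

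\noindent\textbf{Charge localization.} If $m=1$, then \eqref{eq:LT} holds trivially. This covers the Hirshfeld constraint in \cite[Section 4.4]{SHLH}.

\medskip
\noindent\textbf{Charge transfer.} The population matrices in \cite[Sections 4.2--4.3 and Appendix B]{SHLH} are diagonal in one orthonormal basis of localized orbitals. They commute, so \eqref{eq:LT} holds for any number of fragments.

\medskip
\noindent\textbf{Noncollinear magnetic moments.} Let $\Theta_1,\Theta_2,\dots$ be orthogonal projectors onto mutually orthogonal atomic subspaces. Take as constraint matrices all $\Theta_i\otimes S_x$ and $\Theta_i\otimes S_z$, together with any selection of the charges $\Theta_i\otimes I_2$. These matrices do not all commute. However, matrices of different atoms commute, the charges commute with all the others, and double commutators of $S_x$ and $S_z$ lie in $\operatorname{span}\{S_x,S_z\}$. Hence \eqref{eq:LT} holds.

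\medskip
Lemma \ref{lem:saddle} fails without \eqref{eq:LT}, already for $m=2$. Let $n=3$, $p=1$, $W_1=\operatorname{diag}(1,-1,2)$, $W_2=S_x\oplus0$, and $b=0$. The vector $(0,\sqrt2,1)^\top/\sqrt3$ is feasible. For unit vectors $x$ near $(1,0,0)^\top$, however,
\[
h(xx^\top)=\tfrac1{12}(1-2x_2^2+x_3^2)^2+x_1^2x_2^2=\tfrac1{12}+\tfrac23x_2^2+\tfrac16x_3^2+o(x_2^2+x_3^2).
\]
So $h$ has an infeasible strict local minimizer.

\subsection{Sharpness}\label{sec:sharp}

Let $n=2$, $p=m=1$, $W_1=S_z$, and $b=1/2$. This value of $b$ is regular. Indeed, the only projectors commuting with $S_z$ are diagonal, and for these the eigenvalues of $V(P)$ differ by $1/2$ or $3/2$.

\medskip
\noindent\textbf{Exceptional initial points exist.} Let $f=0$, and let $Y_0$ and $\Lambda_0$ be diagonal. If $A_k$ is diagonal, then a diagonal projector solves the $X$-update, and it is the only solution when $\gap(A_k)>0$. For any parameters, there is therefore a run in which $P_k$, $Y_k$, and $\Lambda_k$ are always diagonal. Along it, $|\Tr(W_1P_k)-b|\ge1/2$ for all $k$. So ``almost every initial point'' cannot be replaced by ``every initial point''.

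\medskip
\noindent\textbf{The stepsize bound cannot be enlarged.} Let $f=0$, $\delta=0$, $\Lambda_0=0$, and $\alpha(2+\tau)\ge4$. Put $y_k:=\Tr Y_k-1$ and $u_k:=\Tr\Lambda_k/\beta$. Since $I\in\cT$,
\[
y_{k+1}=(1-\alpha)y_k-\alpha u_k,\qquad u_{k+1}=u_k+\tau y_{k+1}.
\]
The characteristic polynomial of this linear recursion takes the value $4-\alpha(2+\tau)\le0$ at $-1$, so it has a root in $(-\infty,-1]$. If $y_0\ne0$, the first two states span $\R^2$, because $\alpha>1$. Hence $(y_k,u_k)\not\to0$. The first equation then shows that $\Tr R_k=y_k\not\to0$. Thus conclusion (b) fails for every $\beta$ and almost every $Y_0$, including points arbitrarily close to the feasible set.

\medskip
\noindent\textbf{The error does not vanish in the earlier parameter range.} Let $f(Y)=\Tr(S_xY)$, and fix $\beta$ and $\eta$. Consider any run satisfying \cite[Assumption 3.1]{SHLH}. Such runs exist for every $\delta\in(0,1)$ when $\beta$ is large and, say, $\eta\beta=1/2$; this follows from part (III) and Remark \ref{rem:compare}. The assumption requires $\tau<\delta/(2c_0\eta\beta)$ for some $c_0>2(1-\delta)(2-\delta)/\delta$, which implies \eqref{eq:oldrange}.

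By \cite[Corollary 3.1]{SHLH}, the increments of $P_k$, $Y_k$, and $\Lambda_k$ tend to zero. At an accumulation point, \eqref{eq:Y} and \eqref{eq:U} therefore give
\[
\Pi N^\star=-S_x/\beta,\qquad U^\star=N^\star,\qquad R^\star=\tfrac\delta sN^\star .
\]
Put $\rho:=\delta/(s\beta)$ and $v:=\Tr(S_zP^\star)-1/2$. Then
\[
R^\star=-\rho S_x-\tfrac v2S_z,\qquad P^\star=\tfrac12\big(I+\xi S_x+(v+\tfrac12)S_z\big)\quad\text{for some }|\xi|\le1 .
\]
These two matrices commute, so $v\xi=\rho(2v+1)$. It follows that $|v|\ge\rho/(1+2\rho)$. By \eqref{eq:oldrange}, $\delta/s\to1$ as $\delta\to0$. Therefore
\[
\liminf_{\delta\to0}|\Tr(W_1P^\star)-b|\ge\frac1{\beta+2}.
\]
In contrast, Theorem \ref{thm:main} allows $\tau$ to stay fixed, and the violation is then $O(\delta)$.

\section{Conclusions}\label{sec:concl}

We have shown that DASSP needs neither damping nor an assumed eigengap. With a large fixed penalty and a small dual stepsize, the undamped method approaches exact KKT points from almost every initial point, for generic problems whose constraints satisfy the Lie triple condition. For arbitrary constraint matrices, it does so from nearly feasible points over a sharp range of stepsizes.

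Three questions remain open. First, we have not quantified how the thresholds in Theorem \ref{thm:main}(II) depend on the initial point; Corollary \ref{cor:pre} avoids this dependence only by preprocessing. Second, several Hirshfeld weights in a finite atomic basis need not satisfy \eqref{eq:LT}, and the size of $\cU_\alpha$ is unknown in that case. Third, our analysis uses a constant stepsize, so it does not cover the Barzilai--Borwein rule used in the experiments of \cite{SHLH}.

\appendix

\section{Genericity of regular constraint values}\label{app:generic}

\begin{proof}[Proof of Lemma \ref{lem:generic}]
The map $b\mapsto B$ is a linear isomorphism from $\R^m$ onto $\cW$. The set of nonregular values is semialgebraic by the Tarski--Seidenberg theorem \cite{BCR}, so it suffices to show that it is null. Condition (R1) says that $B$ is a critical value of $\Proj_\cW:\cG\to\cW$. These values form a null set by Sard's theorem.

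Let $\mathcal C$ be the set of pairs $(P,V)\in\cG\times\cW$ such that $[V,P]=0$ and two eigenvalues of $V$ differ by $1$. Condition (R2) says that $B\in\varphi(\mathcal C)$, where $\varphi(P,V):=\Proj_\cW(P)-V$. The semialgebraic set $\mathcal C$ is a finite union of smooth manifolds \cite{BCR}. Fix one of them and a point $(P,V)$ on it. Let $\mathcal L\subset\cW\times\cW$ be the image of the tangent space at this point under $(\dot P,\dot V)\mapsto(\Proj_\cW\dot P,\dot V)$.

The one-form $\langle V,\mathrm dP\rangle$ vanishes on this manifold, because $V$ is normal to $\cG$ at $P$. Its exterior derivative vanishes too. Together, these two facts show that $\mathcal L+\R(0,V)$ is isotropic for the standard symplectic form on $\cW\times\cW$. Its dimension is therefore at most $m$.

Moreover, $(0,V)\notin\mathcal L$. Otherwise, $\mathcal C$ would contain a curve with $V(\theta)=(1+\theta)V+o(\theta)$. By Weyl's inequality, the eigenvalue differences of $V(\theta)$ are $(1+\theta)(\lambda_i(V)-\lambda_j(V))+o(\theta)$. None of these equals $1$ for small $\theta\ne0$, which is a contradiction.

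Hence $\dim\mathcal L<m$, and the differential of $\varphi$ has rank less than $m$ at every point. By Sard's theorem, $\varphi(\mathcal C)$ is null.
\end{proof}

\section{Critical points of the constraint violation}\label{app:saddle}

We show that an infeasible critical point without negative curvature would certify that the problem is infeasible. The certificate uses a trace inequality and a dominance argument familiar from Schubert calculus for eigenvalue problems \cite{HR,Ressayre}.

\begin{proof}[Proof of Lemma \ref{lem:saddle}]
Write $P=XX^\top$ and $V:=V(P)\ne0$.

\emph{Step 1: the Lie algebra.} Let $\fg:=\cW+\operatorname{span}[\cW,\cW]\subset\R^{n\times n}$. By \eqref{eq:LT} and the Jacobi identity, $\fg$ is a Lie algebra. It is closed under transposition, and its symmetric part is $\cW$. Write $\ad_Z:=[Z,\cdot\,]$. The adjoint of $\ad_Z$ is $\ad_{Z^\top}$, so $\Proj_\fg$ commutes with $\ad_Z$ for every $Z\in\fg$. It also commutes with transposition and agrees with $\Proj_\cW$ on $\Sym^n$. In particular,
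\[
[V,B]=[V,\Proj_\fg P]=\Proj_\fg[V,P]=0 .
\]
Thus $\ad_V$ and $\ad_B$ are commuting self-adjoint operators that preserve $\fg$.

Let $\fr\subset\R^{n\times n}$ be the sum of the eigenspaces of $\ad_V$ with nonnegative eigenvalues. Let $\fn\subset\fg$ be the sum of the joint eigenspaces in $\fg$ on which $\ad_V<0$ and $\ad_B\le0$. A subscript $\CC$ denotes complexification. For a Hermitian matrix $H$, let $\cF_\lambda(H)\subset\CC^n$ be the span of its eigenvectors with eigenvalue at least $\lambda$. Then $\fr_\CC$ is the algebra of matrices that preserve every $\cF_\lambda(V)$. The elements of $\fn_\CC$ are nilpotent and preserve every $\cF_\lambda(-B)$. Define
\[
\mathcal Z:=\{Z\in\R^{n\times n}:~Z=(I-P)ZP,~Z\perp\fn+\fr\}.
\]

\emph{Step 2: negative curvature when $\mathcal Z\ne\{0\}$.} The space $\mathcal Z$ is invariant under $\ad_V$ and orthogonal to $\fr$. So it contains some $Z\ne0$ with $[V,Z]=-\gamma Z$ and $\gamma>0$. The matrix $E:=\Proj_\fg Z$ satisfies $[V,E]=-\gamma E$ and $E\perp\fn$. It therefore lies in the sum of the positive eigenspaces of $\ad_B$. Inverting $\ad_B$ on that sum, we find $H\in\fg$ with
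\[
[B,H]=E,\qquad [V,H]=-\gamma H,\qquad \langle H,E\rangle\ge0 .
\]
Set $\Xi_1:=Z-Z^\top$ and $\Xi_2:=H^\top-H\in\fg$. Then
\[
[\Xi_1,P]=Z+Z^\top,\quad [\Xi_2,B]=E+E^\top,\quad [V,\Xi_1]=-\gamma(Z+Z^\top),\quad [V,\Xi_2]=\gamma(H+H^\top).
\]
Let $P(\theta):=e^{-\theta\Xi_2}e^{\theta\Xi_1}Pe^{-\theta\Xi_1}e^{\theta\Xi_2}$. Conjugation by $e^{\theta\Xi_2}$ is an isometry that preserves $\cW$, so
\[
h(P(\theta))=\tfrac12\big\|\Proj_\cW(e^{\theta\Xi_1}Pe^{-\theta\Xi_1})-e^{\theta\Xi_2}Be^{-\theta\Xi_2}\big\|^2 .
\]
At $\theta=0$, the matrix inside the norm equals $V$, and its derivative is $\Proj_\cW(Z+Z^\top)-(E+E^\top)=0$. The second derivative of $h(P(\theta))$ at $0$ is therefore
\begin{align*}
\langle V,[\Xi_1,Z+Z^\top]\rangle-\langle V,[\Xi_2,E+E^\top]\rangle
&=\langle[V,\Xi_1],Z+Z^\top\rangle-\langle[V,\Xi_2],E+E^\top\rangle\\
&=-2\gamma\big(\|Z\|^2+\langle H,E\rangle\big)<0 .
\end{align*}
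The last equality uses that the eigenspaces of $\ad_V$ for $\gamma$ and $-\gamma$ are orthogonal. It remains to rule out $\mathcal Z=\{0\}$.

\emph{Step 3: a factorization.} We claim that for $E\in\fn_\CC$, one has $e^E=QR$, where $R\in\fr_\CC$ and $Q$ is unitary with $Q\fg_\CC Q^*=\fg_\CC$. Let $D(Q)$ be the orthogonal projection of $Q^*EQ$ onto $\fg_\CC\cap\fr_\CC^\perp$, and solve
\[
\dot Q=Q\big(D(Q)-D(Q)^*\big),\qquad Q(0)=I .
\]
The matrix $D-D^*$ is skew-Hermitian and lies in $\fg_\CC$. So $Q(\theta)$ is unitary and exists for all $\theta$. For $Z\in\fg_\CC$, the matrix $Z(\theta):=Q^*ZQ$ solves $\dot Z=[Z,D-D^*]$, and hence it stays in $\fg_\CC$. Thus conjugation by $Q$ preserves $\fg_\CC$.

Now $R(\theta):=Q(\theta)^*e^{\theta E}$ solves $\dot R=(Q^*EQ-D+D^*)R$ with $R(0)=I$. Both $Q^*EQ-D$ and $D^*$ lie in the algebra $\fr_\CC$, so $R(\theta)\in\fr_\CC$. Taking $\theta=1$ proves the claim.

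\emph{Step 4: a trace inequality.} Let $H_1,H_2$ be commuting Hermitian matrices, and let $\Gamma$ be invertible. Let $H_1',H_2'$ be Hermitian with $\cF_\lambda(H_i')=\Gamma\cF_\lambda(H_i)$ for all $\lambda$ and $i=1,2$. Then
\begin{equation}\label{eq:trace}
\Tr(H_1'H_2')\ge\Tr(H_1H_2).
\end{equation}
Indeed, $H_i'$ and $H_i$ have the same spectrum. After adding multiples of $I$, we may therefore assume that all four matrices are positive semidefinite. Each of them is then the integral over $\lambda>0$ of the orthogonal projector onto its space $\cF_\lambda$. The trace of a product of two orthogonal projectors is at least the dimension of the intersection of their ranges, with equality if they commute. Since $\Gamma$ preserves these dimensions, integration gives \eqref{eq:trace}.

\emph{Step 5: $\mathcal Z=\{0\}$ contradicts feasibility.} If $\mathcal Z=\{0\}$, then $(I-P)(\fn+\fr)P=(I-P)\R^{n\times n}P$. Consider
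\[
\Phi:\fn_\CC\times\fr_\CC\times\CC^{p\times p}\to\CC^{n\times p},\qquad \Phi(E,S,M):=e^ESXM .
\]
This map is polynomial, because $E$ is nilpotent. Its differential at $(0,I,I)$ is $(\dot E,\dot S,\dot M)\mapsto(\dot E+\dot S)X+X\dot M$, which is surjective. By Chevalley's theorem \cite{Mumford}, the image of a complex polynomial map whose differential is surjective at one point contains a nonempty Zariski-open set. So the image of $\Phi$ is dense in the Euclidean topology. By continuity, it remains dense when $S$ and $M$ are required to be invertible.

Take such a triple $(E,S,M)$, and let $P'$ be the orthogonal projector onto the range of $\Phi(E,S,M)$. Factor $e^E=QR$ as in Step 3, and put $V':=QVQ^*\in\fg_\CC$. Then
\[
\cF_\lambda(V')=e^E\cF_\lambda(V)=e^ES\cF_\lambda(V).
\]
Apply \eqref{eq:trace} to the pairs $(V,P)$ and $(V',P')$ with $\Gamma=e^ES$. Apply it again to the pairs $(V,-B)$ and $(V',-B)$ with $\Gamma=e^E$. Adding the two inequalities gives
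\[
\Tr\big(V'(P'-B)\big)\ge\Tr\big(V(P-B)\big)=\|V\|^2 .
\]
Let $\bar P\in\cG\cap\cY$. The matrix $\bar P-B\in\cT$ is orthogonal to $\fg$, so $\Tr(V'(\bar P-B))=0$. Consequently,
\[
\|V\|^2\le\Tr\big(V'(P'-\bar P)\big)\le\|V\|\,\|P'-\bar P\| .
\]
By density, $P'$ can be chosen arbitrarily close to $\bar P$. This contradicts $V\ne0$.
\end{proof}

\end{document}
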